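\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\E}{{\bf E}}
\newcommand{\cP}{{\cal P}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{counterexample}{Counterexample}[section]

\begin{document}

\title{Two Triangle Inequalities Determine the Feedback Capacity of AGN Channels Driven by Stable and Unstable First-Order Autoregressive Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Charalambous, Kourtellaris and Loyka on the information feedback capacity of the additive Gaussian noise (AGN) channel $Y_t=X_t+V_t$, $V_t=cV_{t-1}+W_t$. Here $c$ is real, $W_t$ is white Gaussian noise of variance $K_W>0$, $V_0$ is known at both ends, and the power is $\kappa>0$. Over time-invariant strategies that satisfy detectability and stabilizability, the following hold.\\
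1) If $c^2>1$ and $\kappa>\frac{K_W(1+\sqrt{4c^2-3})}{2(c^2-1)^2}$, the capacity is $\log|c|+\frac12\log\big(\frac{\kappa}{K_W}+\frac1{c^2-1}\big)$, and exactly one strategy attains it.\\
2) Otherwise the supremum of the rates is given by Butman's formula, and for $c\neq0$ no strategy attains it.\\
The converse consists of writing a prediction error as a sum in two ways and applying the triangle inequality to each. It holds at every block length, also for time-varying and non-Gaussian inputs. The proof needs no Lagrange multipliers, convex programs, spectral factorization or general Riccati theory. The same authors infer from non-attainment that feedback does not increase capacity in case 2); we show that this inference is false for every $c\ne0$.
\end{abstract}

\section{Introduction, Motivation, and Main Results}
\label{sec:intro}

Feedback communication over Gaussian channels with autoregressive noise has been studied since the work of Butman \cite{butman1969,wolfowitz1975,butman1976,cover-pombra,ykt,kim}. Two recurring questions are the following.

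\smallskip
\noindent (Q1) What is the feedback capacity, in closed form?

\noindent (Q2) Is it attained by a strategy that uses the same rule at every time?
\smallskip

Charalambous, Kourtellaris and Loyka \cite{ckl} considered these questions for first-order noise, stable or unstable. Their main theorem \cite[Theorem~III.4]{ckl} gives the optimal strategy and its rate above a power threshold, and states that no optimum with feedback exists elsewhere. The purpose of this paper is to prove that theorem by elementary means, without using any result of \cite{ckl}.

\subsection{The Capacity Problem}

The channel is
\begin{align}
Y_t=X_t+V_t,\qquad V_t=cV_{t-1}+W_t,\qquad V_0=v_0,\qquad t=1,2,\ldots,
\end{align}
where $c\in\mathbb R$ and the $W_t$ are independent $N(0,K_W)$ variables, $K_W>0$. The constant $v_0$ is known to the encoder and the decoder. We write $X^t=(X_1,\ldots,X_t)$, denote differential entropy by $H$, and use natural logarithms. The receiver's estimate of the noise, its error, and the error variance are
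\begin{align}
\widehat V_t=\E\{V_t|Y^t\},\qquad E_t=V_t-\widehat V_t,\qquad K_t=\E\{E_t^2\},
\end{align}
with $\widehat V_0=v_0$ and $E_0=K_0=0$.

\begin{definition} Causal inputs and their rates\\
An input is causal if each $X_t$ is square integrable and each $W_t$ is independent of $(X^t,W^{t-1})$. Its power over $n$ uses is $\frac1n\sum_{t=1}^n\E\{X_t^2\}$, and its rate is
\begin{align}
R_n=\tfrac1n\big\{H(Y^n)-H(V^n)\big\}.
\end{align}
The $n$-finite transmission feedback information ($n$-FTFI) capacity $C_n(\kappa,v_0)$ is the supremum of $nR_n$ over causal inputs of power at most $\kappa$.
\end{definition}

Every feedback code of finite power produces a causal input. All capacities below are information capacities. Their coding interpretation is the subject of \cite{cover-pombra} and is not needed here.

\begin{definition} Time-invariant strategies\\
A strategy is a pair $(\Lambda,K_Z)\in\mathbb R\times[0,\infty)$. It generates the input
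\begin{align}
X_t=\Lambda E_{t-1}+Z_t, \label{strategy}
\end{align}
where the $Z_t$ are independent $N(0,K_Z)$ variables, independent of the noise. It is admissible if
\begin{align}
\mbox{(i) }\ |c|<1\ \mbox{ or }\ \Lambda\neq-c,\qquad\mbox{and}\qquad\mbox{(ii) }\ K_Z>0\ \mbox{ or }\ |\Lambda|<1. \label{adm}
\end{align}
Let $\cP^\infty(\kappa)$ be the set of admissible strategies of limiting power at most $\kappa$, and let
\begin{align}
C^\infty(\kappa)=\sup_{\cP^\infty(\kappa)}\ \lim_{n\to\infty}R_n. \label{cinf}
\end{align}
\end{definition}

Conditions (i) and (ii) are the detectability and stabilizability conditions of \cite{ckl}, written out for scalars. Lemma~\ref{lem:ric} shows that the limits exist and do not depend on $v_0$. We assume $\kappa>0$, since all rates vanish for $\kappa=0$.

\begin{problem} Main problem\\
Compute $C^\infty(\kappa)$, decide when the supremum is a maximum, and find the maximizer.
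\end{problem}

\subsection{Methodology}

\emph{Step 1.} In Section~\ref{sec:bound} we bound the rate of every causal input by two functions of one number, the time average of $K_t$.

\emph{Step 2.} In Section~\ref{sec:ric} we show that, for an admissible strategy, $K_t$ converges because it is generated by a monotone concave map.

\emph{Step 3.} In Section~\ref{sec:main} we maximize the smaller of the two bounds. Above the threshold the optimum is the peak of the first bound, and a strategy reaches it. Otherwise the optimum is a crossing of the two bounds, which is approached as $K_Z\downarrow0$.

These three steps are the whole proof. Section~\ref{sec:nfb} and the Appendix add a comparison with non-feedback capacity. Section~\ref{sec:lit} discusses earlier proofs and the ideas taken from them.

\subsection{Summary of the Main Results}

(R1) \emph{Regimes.} As in \cite{ckl}, the parameters are divided as follows.
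\begin{align*}
&\mbox{Regime 1:}\quad c^2>1,\quad \kappa>\kappa_0:=\frac{K_W\big(1+\sqrt{4c^2-3}\big)}{2(c^2-1)^2};\\
&\mbox{Regime 2:}\quad c^2>1,\quad \kappa\le\kappa_0;\\
&\mbox{Regime 3:}\quad c^2\le1.
\end{align*}

(R2) \emph{The theorem of \cite{ckl}.} For $c\ne0$, the supremum (\ref{cinf}) is attained if and only if the parameters lie in Regime 1. The maximizer is then unique and explicit, and it uses feedback (Theorem~\ref{thm:main}). In \cite[Theorem~III.4]{ckl} the capacity is written as a maximum and is said not to exist in Regimes 2 and 3. We read this as non-attainment, which is what the argument there addresses. It cannot mean that feedback strategies have zero rate, because every admissible strategy with $K_Z>0$ has positive rate.

(R3) \emph{What the same proof adds.} We obtain the value of the supremum in Regimes 2 and 3. In all regimes, no causal input of power at most $\kappa$ has a rate above $C^\infty(\kappa)$, at any block length.

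(R4) \emph{A claim that does not hold.} The title and Theorem~III.5 of \cite{ckl} go on to assert that feedback does not increase capacity in Regimes 2 and 3. This is false for $c\neq0$, even for admissible time-invariant strategies. Proposition~\ref{prop:nfb} gives the correct statement.

\smallskip
\emph{Normalization.} Dividing all signals by $\sqrt{K_W}$ preserves $R_n$ and $\Lambda$, and divides all powers and variances by $K_W$. Hence, except in the statements of Theorem~\ref{thm:main} and Proposition~\ref{prop:nfb}, we take
\[
K_W=1,\qquad\mbox{and write}\qquad a=c^2-1,\qquad b=|c|.
\]

\section{Two Bounds on the Rate of a Causal Input}
\label{sec:bound}

For $0\le k\le P$ with $1+ak\ge0$, define
\begin{align}
f_P(k)=\sqrt{P-k}+\sqrt{1+ak},\qquad g_P(k)=\sqrt{1+\big(\sqrt P+b\sqrt k\big)^2}.
\end{align}

\begin{lemma} Converse for every block length\\
\label{lem:two}
Let $X^n$ be a causal input of power at most $P$, and let $\overline K=\frac1n\sum_{t=1}^nK_t$. Then $\overline K\le P$, $1+a\overline K\ge0$, and
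\begin{align}
e^{R_n}\le\min\big\{f_P(\overline K),\,g_P(\overline K)\big\}.
\end{align}
\end{lemma}

\begin{proof}
For random sequences of length $n$, use the inner product $\langle A,B\rangle=\frac1n\sum_t\E\{A_tB_t\}$ and its norm, and put $A^-=(0,A_1,\ldots,A_{n-1})$. Thus $\|E^-\|^2\le\|E\|^2=\overline K$.

Let $J_t=Y_t-c\widehat V_{t-1}$. Then $H(Y_t|Y^{t-1})\le H(J_t)\le\frac12\log(2\pi e\,\E\{J_t^2\})$, while $H(V^n)=\frac n2\log(2\pi e)$. By concavity of the logarithm, $e^{R_n}\le\|J\|$.

Put $\widehat X_t=Y_t-\widehat V_t$ and $D_t=\widehat V_t-c\widehat V_{t-1}$, and split $J$ in two ways:
\begin{align}
J=\widehat X+D=(X+cE^-)+W. \label{split}
\end{align}
Since $\widehat X_t$ and $D_t$ are functions of $Y^t$, they are orthogonal to $E_t$. By causality, $W_t$ is orthogonal to $X_t$ and $E_{t-1}$. Pythagoras' theorem, applied to $X=\widehat X-E$ and to $cE^-+W=D+E$, gives
\[
\|\widehat X\|^2=\|X\|^2-\overline K\le P-\overline K,\qquad
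\|D\|^2=c^2\|E^-\|^2+1-\overline K\le1+a\overline K.
\]
The triangle inequality in the first splitting now gives $\|J\|\le f_P(\overline K)$. In the second it gives $\|J\|^2=1+\|X+cE^-\|^2\le g_P(\overline K)^2$.
\end{proof}

\section{Capacity Formulas for Stable and Unstable AR$(c)$ Noise}
\label{sec:cap}

\subsection{Convergence of the Riccati Recursion}
\label{sec:ric}

Under (\ref{strategy}) all variables are jointly Gaussian, so $E_{t-1}$, $Z_t$, $W_t$ and $Y^{t-1}$ are independent. Hence $J_t=(\Lambda+c)E_{t-1}+Z_t+W_t$ is the innovation of $Y_t$, and
\begin{align}
R_n=\frac1{2n}\sum_{t=1}^n\log S(K_{t-1}),\qquad S(k):=(\Lambda+c)^2k+K_Z+1. \label{rate}
\end{align}
The error $E_t$ is the residual of $cE_{t-1}+W_t$ after projection on $J_t$. Therefore $K_t=\phi(K_{t-1})$, where
\begin{align}
\phi(k)=c^2k+1-\frac{\big(1+ck(\Lambda+c)\big)^2}{S(k)}=\frac{(\Lambda^2+c^2K_Z)k+K_Z}{S(k)}. \label{phi}
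\end{align}
The coefficient of $E_{t-1}$ in $E_t$ is $F(K_{t-1})$, where
\[
F(k)=c-\frac{1+ck(\Lambda+c)}{S(k)}(\Lambda+c)=\frac{cK_Z-\Lambda}{S(k)}.
\]
A solution of the algebraic Riccati equation $K=\phi(K)$ is called stabilizing if $|F(K)|<1$.

\begin{lemma} Limiting power and rate\\
\label{lem:ric}
For an admissible strategy, $\phi$ has exactly one fixed point $K\ge0$. It is stabilizing, it is positive if and only if $K_Z>0$, and $K_t\uparrow K$. Moreover $\E\{X_t^2\}\uparrow P$ and $R_n\to\frac12\log S$, where
\begin{align}
P=\Lambda^2K+K_Z,\qquad S=S(K)=1+P+c^2K+2c\Lambda K, \label{PS}
\end{align}
and these satisfy
\begin{align}
\sqrt S\le f_P(K). \label{Sf}
\end{align}
\end{lemma}

\begin{proof}
If $K_Z=0$, then $|\Lambda|<1$ and $0\le\phi(k)\le\Lambda^2k$. The only fixed point is $0$, with $F(0)=-\Lambda$, and $K_t=0$ for all $t$.

Let $K_Z>0$, so that $\phi(0)>0$. Differentiating (\ref{phi}) gives $\phi'=F^2$, so $\phi$ is nondecreasing and concave. It is bounded if $\Lambda\neq-c$, and otherwise it is affine with slope $c^2<1$. Thus $\phi$ crosses the diagonal exactly once, at some $K>0$, with slope $F(K)^2<1$. Its iterates from $0$ increase to $K$.

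In both cases the limits follow from (\ref{strategy}) and (\ref{rate}). Letting $n\to\infty$ in Lemma~\ref{lem:two} gives (\ref{Sf}).
\end{proof}

So (\ref{cinf}) is the problem of maximizing $\frac12\log S$ subject to (\ref{adm}), $K=\phi(K)\ge0$ and $P\le\kappa$. This is the problem posed in \cite[Theorem~III.2]{ckl}.

\subsection{Feedback Capacity}
\label{sec:main}

\begin{theorem} Feedback capacity and its attainment\\
\label{thm:main}
Let $c\in\mathbb R$, $K_W>0$ and $\kappa>0$.\\
(1) In Regime 1,
\begin{align}
C^\infty(\kappa)=\frac12\log\frac{c^2\big((c^2-1)\kappa+K_W\big)}{(c^2-1)K_W}. \label{cap1}
\end{align}
Exactly one strategy in $\cP^\infty(\kappa)$ attains this value, namely
\begin{align}
\Lambda^*=\frac{cK_W}{\kappa(c^2-1)^2-K_W}\neq0,\qquad
K_Z^*=\kappa-\frac{K_W^2}{(c^2-1)\big(\kappa(c^2-1)^2-K_W\big)}>0.
\end{align}
Its limiting power is $\kappa$, and the unique nonnegative solution of its Riccati equation is the stabilizing solution
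\begin{align}
K^*=\frac{\kappa(c^2-1)^2-K_W}{c^2(c^2-1)}>0.
\end{align}
(2) In Regimes 2 and 3, $C^\infty(\kappa)=\log\rho$, where $\rho$ is the unique root in $(1,\infty)$ of
\begin{align}
K_W\rho^2(\rho^2-1)=\kappa(\rho+|c|)^2. \label{butman}
\end{align}
If $c\neq0$, no strategy in $\cP^\infty(\kappa)$ attains this value.\\
(3) In all regimes and for every $v_0$, $\frac1nC_n(\kappa,v_0)\le C^\infty(\kappa)$ for all $n$, and $\frac1nC_n(\kappa,v_0)\to C^\infty(\kappa)$.
\end{theorem}

\begin{proof}
(1) \emph{Upper bound and uniqueness.} Here $a>0$. For $P\le\kappa$, the Cauchy--Schwarz inequality gives
\begin{align}
f_P(k)^2\le\Big(\frac1a+1\Big)\Big(a(P-k)+(1+ak)\Big)=c^2\Big(P+\frac1a\Big)\le c^2\Big(\kappa+\frac1a\Big). \label{cs}
\end{align}
By Lemma~\ref{lem:two}, no causal input of power at most $\kappa$ has a rate above (\ref{cap1}). Equality throughout (\ref{cs}) requires $P=\kappa$ and $a^2(\kappa-k)=1+ak$, that is, $k=K^*$. By (\ref{Sf}), a strategy attaining (\ref{cap1}) therefore has $P=\kappa$ and $K=K^*$. For these values, (\ref{PS}) shows that $S=c^2(\kappa+1/a)$ if and only if $c\Lambda K^*=1/a$. This forces $\Lambda=\Lambda^*$, and then $K_Z=\kappa-(\Lambda^*)^2K^*=K_Z^*$.

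\emph{Attainment.} The threshold $\kappa_0$ is the positive root of $a\kappa(a^2\kappa-1)=1$. So $\kappa>\kappa_0$ gives $K^*>0$ and $K_Z^*>0$. Also $\Lambda^*$ has the sign of $c$, so the strategy is admissible. We have just seen that $S(K^*)=c^2(\kappa+1/a)$ for this strategy. Hence
\[
K^*\big(S(K^*)-c^2K_Z^*\big)=\frac{c^2K^*}{a}+(c\Lambda^*K^*)^2=\kappa=(\Lambda^*)^2K^*+K_Z^*,
\]
which is the equation $K^*=\phi(K^*)$. By Lemma~\ref{lem:ric}, $K^*$ is stabilizing, the power is $\kappa$, and the rate is (\ref{cap1}).

\smallskip
(2) \emph{Upper bound.} The function $p(r)=(r^2-1)\big(\frac r{r+b}\big)^2$ increases strictly from $0$ to $\infty$ on $[1,\infty)$, so $p(\rho)=\kappa$ defines $\rho$. Put $k_\rho=\kappa/\rho^2=(\rho^2-1)/(\rho+b)^2$. Then
\begin{align}
x:=\sqrt{\kappa-k_\rho}=\frac{\rho^2-1}{\rho+b},\qquad y:=\sqrt{1+ak_\rho}=\frac{b\rho+1}{\rho+b},\qquad f_\kappa(k_\rho)=g_\kappa(k_\rho)=\rho. \label{cross}
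\end{align}
We claim that $2f_\kappa'(k_\rho)=a/y-1/x\le0$, or equivalently $a\rho^2\le b(\rho+b)$. This is clear if $a\le0$. If $a>0$, it says $\rho\le\rho_0$, where $\rho_0=ab\kappa_0$ is the positive root of $ar^2=b(r+b)$. That equation can also be written $b^2(r^2-1)=r(r+b)$, so $\rho_0>1$. Multiplying its two forms gives $p(\rho_0)=\rho_0/(ab)=\kappa_0\ge p(\rho)$, which proves the claim.

Since $g_\kappa$ is nondecreasing and $f_\kappa$ is strictly concave, we obtain
\begin{align}
g_\kappa(k)\le\rho\quad\mbox{for }k\le k_\rho,\qquad f_\kappa(k)<\rho\quad\mbox{for }k>k_\rho. \label{sides}
\end{align}
By Lemma~\ref{lem:two}, no causal input of power at most $\kappa$ has a rate above $\log\rho$.

\emph{Non-attainment.} Let $c\neq0$ and take a strategy in $\cP^\infty(\kappa)$. If $K_Z=0$, its rate is $0$. If $K_Z>0$, then $K>0$ and $\Lambda^2K<\kappa$, so $c\Lambda K<b\sqrt{\kappa K}$. By (\ref{PS}), $\sqrt S<g_\kappa(K)$, and by (\ref{Sf}), $\sqrt S\le f_\kappa(K)$. Now (\ref{sides}) gives $\sqrt S<\rho$.

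\emph{Approximation.} Fix $1<r<\rho$, choose $\Lambda$ with $|\Lambda|=r$ and $c\Lambda\ge0$, and let $K_Z>0$. This strategy is admissible, and $K=\phi(K)$ reads
\[
(r+b)^2K^2-(r^2-1+aK_Z)K-K_Z=0.
\]
As $K_Z\downarrow0$, the positive root tends to $(r^2-1)/(r+b)^2$. Thus $P\to p(r)<\kappa$ and $S\to r^2$, so $C^\infty(\kappa)\ge\log r$. Let $r\uparrow\rho$.

\smallskip
(3) Both upper bounds were proved for all causal inputs and all $n$. Conversely, by Lemma~\ref{lem:ric} each strategy in $\cP^\infty(\kappa)$ meets the power constraint for every $n$. Hence $\liminf_n\frac1nC_n(\kappa,v_0)\ge C^\infty(\kappa)$.
\end{proof}

\begin{remark} Comments on Theorem~\ref{thm:main}\\
(a) The two formulas agree at $\kappa_0$, since $c^2(\kappa_0+1/a)=\rho_0^2$. So $C^\infty$ is continuous, and by part (3) it also bounds $\limsup_nR_n$ when the power constraint holds only in the limit. Enlarging the class (\ref{strategy}) to any class of causal inputs therefore leaves the supremum (\ref{cinf}) unchanged.\\
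(b) The statement in \cite{ckl} includes two intermediate equations. One is $c(c^2-2)\Lambda^*K^*=1-a\kappa+c^2K^*$, and both sides equal $(a-1)/a$. The other is a quadratic for $K^*$, which factors as $(ac^2K-a^2\kappa+1)(c^2K-\kappa+1)=0$. The first factor vanishes at $K^*$, and by uniqueness the second gives no other maximizer.\\
(c) Non-attainment requires $c\neq0$. For white noise $S=1+P$, so every admissible strategy with $P=\kappa$ is optimal, including $(0,\kappa)$.
\end{remark}

\subsection{Comparison with Capacity Without Feedback}
\label{sec:nfb}

Define $C_n^{nfb}(\kappa,v_0)$ like $C_n(\kappa,v_0)$, but with $X^n$ independent of $W^n$, and let $C^{nfb}(\kappa)=\limsup_n\frac1nC_n^{nfb}(\kappa,v_0)$. This number also bounds the time-invariant Gaussian non-feedback rates of \cite{ckl}, for which power is constrained only in the limit. Indeed, scaling such an input from power $P>\kappa$ down to $\kappa$ lowers $R_n$ by at most $\frac12\log(P/\kappa)$.

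\begin{proposition} When feedback increases capacity\\
\label{prop:nfb}
Let $c\neq0$ and $\kappa>0$. If $c^2>1$ and
\[
\kappa\ge\kappa_1:=\frac{2K_W(|c|+1)}{(c^2-1)^2},
\]
then $C^{nfb}(\kappa)=C^\infty(\kappa)$. In all other cases $C^{nfb}(\kappa)<C^\infty(\kappa)$. Since $\kappa_1>\kappa_0$, the inequality is strict throughout Regimes 2 and 3.
\end{proposition}

\begin{proof} See the Appendix. \end{proof}

\section{Related Literature and Comparison with Earlier Proofs}
\label{sec:lit}

\subsection{The Proof of Charalambous, Kourtellaris and Loyka}

The three regimes, the threshold $\kappa_0$ and the formulas in Theorem~\ref{thm:main}.(1) are due to \cite{ckl}. The proof there first reduces to inputs of the form (\ref{strategy}) by a structure theorem, and invokes the convergence theory of generalized Riccati equations. It then introduces four Lagrange multipliers, determines which of them vanish, solves five polynomial equations, and tests the signs of two solution branches. The same method is applied to ARMA noise in \cite{louka}. Here Lemma~\ref{lem:two} makes the structure theorem unnecessary, and (\ref{cs}) and (\ref{sides}) replace the multiplier analysis. They also prove global optimality, which necessary conditions alone do not give.

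The step from Theorem~III.4 to Theorem~III.5 of \cite{ckl} passes from the absence of a maximizer with $\Lambda\neq0$ to the optimality of inputs without feedback. It fails because $\cP^\infty(\kappa)$ is not closed. The supremum is approached near the excluded points with $K_Z=0$ and $|\Lambda|>1$. The failure can be checked on a single example.

\begin{counterexample} An admissible strategy that beats every non-feedback input\\
Take $c=\frac12$, $K_W=1$, $\kappa=\frac83$ and $(\Lambda,K_Z)=(1,2)$. Then $K=\frac23$, $P=\kappa$ and $S=\frac92$, so the rate is $\frac12\log\frac92$. Without feedback, the variance of $Y_t$ is at most $\E\{X_t^2\}+\frac43$, so $R_n\le\frac12\log4$.
\end{counterexample}

\subsection{Results for Stationary Noise}

The rate defined by (\ref{butman}) is Butman's \cite{butman1969,butman1976}; see also \cite{wolfowitz1975}. The inputs (\ref{strategy}) come from Yang, Kav\v{c}i\'c and Tatikonda \cite{ykt}. The maximum entropy step in Lemma~\ref{lem:two} is standard \cite{cover-pombra}. Kim \cite{kim} identified Butman's rate as the capacity for $|c|<1$, using a spectral variational problem. The strict gain from feedback for stationary colored noise also appears there.

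Derpich and {\O}stergaard \cite{derpich} found a gap in Kim's removal of the feedback-independent part of the input. It was closed by Fay and Sabag \cite{fay}, who perturb the optimizer of a convex program, and by Su, Xu and Han \cite{su}, who use Hardy space methods. Both show that this part vanishes at every optimizer for nonwhite stationary noise with rational spectrum. This is the counterpart of non-attainment for $0<|c|<1$. These results cover many more noise spectra than ours, but not $|c|\ge1$.

\subsection{Convex Characterizations}

The closest earlier converse is that of Sabag, Kostina and Hassibi \cite{skh}, which follows a convex formulation by Gattami \cite{gattami}. They express the feedback capacity for state-space noise, stable or not, as a program with two linear matrix inequalities, and they prove that time-invariant inputs suffice. Their converse reduces the $n$-letter problem to a sequential convex program and then to a single letter by convexity.

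The idea of replacing the error covariances by their time average is theirs, and the bounds $f_P$ and $g_P$ play the roles of their two matrix inequalities. What is different here is the splitting (\ref{split}). It gives explicit bounds in one variable directly from the channel equation, with no reduction to Gaussian inputs and no matrix program left to solve.

They note that their program gives Butman's rate for $|c|<1$. For $\kappa=K_W=1$ they observe numerically that the agreement continues up to $|c|\approx1.5$. By Theorem~\ref{thm:main}, the transition occurs where $a^3=a+1$, that is, at $|c|\approx1.5247$.

\section{Conclusion}

For first-order autoregressive Gaussian noise with known initial state, two triangle inequalities give a tight converse for every pole and every power. The peak of the first bound gives the formula and the unique strategy of \cite{ckl}. The crossing of the two bounds gives Butman's rate, which for $c\ne0$ admissible strategies approach but do not attain. The argument uses the fact that the noise state is a scalar, and we make no claim about noise of higher order.

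\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:nfb} in Regimes 2 and 3}

Suppose that, along a sequence $n\to\infty$, causal inputs of power at most $\kappa$ satisfy $R_n\to\log\rho$. It suffices to show that they are eventually correlated with the noise. We use the notation of the proof of Lemma~\ref{lem:two} and of (\ref{cross}).

Since $b>0$, $g_\kappa$ is strictly increasing. So the continuous function $\min\{f_\kappa,g_\kappa\}$ takes its maximum $\rho$ only at $k_\rho$, and by compactness $\overline K\to k_\rho$. The norm inequalities in the proof of Lemma~\ref{lem:two} then become equalities in the limit:
\begin{align*}
&\|\widehat X\|\to x, && \|D\|\to y, && \|\widehat X+D\|\to x+y,\\
&\|X\|\to\sqrt\kappa, && \|cE^-\|\to b\sqrt{k_\rho}, && \|X+cE^-\|\to\sqrt\kappa+b\sqrt{k_\rho}.
\end{align*}
If $\|A\|\to\alpha>0$, $\|B\|\to\beta>0$ and $\|A+B\|\to\alpha+\beta$, then expanding the square shows that $\|A/\alpha-B/\beta\|\to0$. Hence
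\begin{align}
\big\|\widehat X-(x/\rho)J\big\|\to0,\qquad \big\|X-\rho\sgn(c)E^-\big\|\to0. \label{align}
\end{align}
Since $\langle X,W\rangle=0$ and $\langle J,W\rangle=1$, the first limit gives $\langle E,W\rangle=\langle\widehat X,W\rangle\to x/\rho$. Also
\[
\big|\langle E,W\rangle-\langle E^-,W^-\rangle\big|=\tfrac1n\big|\E\{E_nW_n\}\big|\le\sqrt{\kappa/n}.
\]
The second limit in (\ref{align}) therefore gives $\langle X,W^-\rangle\to x\sgn(c)\neq0$. An input independent of the noise has $\langle X,W^-\rangle=0$. Hence $C^{nfb}(\kappa)<\log\rho$.

\subsection{Proof of Proposition~\ref{prop:nfb} in Regime 1}

With $Y_0=v_0$ and $X_0=0$, the channel is equivalent to the intersymbol interference channel $Y_t-cY_{t-1}=X_t-cX_{t-1}+W_t$. Let $N(\omega)=|1-ce^{i\omega}|^{-2}$, and let $\int$ denote the average over $\omega\in[-\pi,\pi]$. The classical water-filling theorem for this channel \cite{hirt} states that
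\[
C^{nfb}(\kappa)=\max\Big\{\tfrac12\textstyle\int\log(1+s/N):\ s\ge0,\ \int s\le\kappa\Big\}.
\]
For $b>1$ we have $\int N=1/a$, $\int\log N=-2\log b$ and $\max N=(b-1)^{-2}$. By Jensen's inequality,
\[
\tfrac12\textstyle\int\log(1+s/N)=\log b+\tfrac12\int\log(s+N)\le\log b+\tfrac12\log(\kappa+1/a)=C^\infty(\kappa).
\]
Equality holds if and only if $s+N=\kappa+1/a$ almost everywhere. Such an $s\ge0$ exists if and only if $\kappa\ge(b-1)^{-2}-1/a=\kappa_1$. Finally, $\kappa_1>\kappa_0$ because $\sqrt{4c^2-3}<2b$. \qed

\end{document}
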